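# Policy Iteration in Delayed Environments: Tight and Doubly Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are executed $m$ steps after they are chosen, the usual remedy is to append the pending actions to the state. Derman, Dalal and Mannor (2021) showed that, for a fixed discount factor, policy iteration then stops within $O(|\mathcal S||\mathcal A|^m(|\mathcal A|-1))$ iterations. Augmented MDPs are highly structured, so one may hope for a much better bound. For deterministic dynamics we show that the number of iterations is indeed bounded independently of $m$. In general, however, the known bound cannot be improved. We match it up to a constant for every fixed discount factor, and up to a factor $1-O(m|\mathcal A|/|\mathcal S|)$ for discount factors below $1/2$. We then construct a single finite MDP on which policy iteration, started from a constant policy, takes $2^{\Omega(m)}$ iterations for every discount factor, and $2^{2^{\Omega(m)}}$ iterations for discount factors close to one. On the same MDP, no algorithm computes an optimal action in time subexponential in the delay.

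## 1 Introduction

Controllers that act through a network or a slow actuator must commit to actions before seeing the states in which they take effect. A Markov decision process (MDP) with such an *execution delay* becomes an ordinary MDP once the queue of pending actions is made part of the state (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003). With delay $m$, the augmented MDP has $|\mathcal S||\mathcal A|^m$ states, so each sweep of a planning algorithm is exponentially expensive.

It is less clear that delay should increase the *number* of sweeps. The augmented MDP has no more parameters than the original one. Its queue merely shifts, and the agent can overwrite all of it in $m$ steps. Hard instances for general MDPs need not fit into this structure. We ask how many iterations a delay can force on Howard's policy iteration (PI).

**Related works.** The closest work is Derman et al. (2021). Their Thm. 4.2 bounds PI on the augmented MDP by $|\mathcal S||\mathcal A|^m(|\mathcal A|-1)$ iterations, times a factor that depends on the discount. It specializes a bound of Scherrer (2016), which refines Ye (2011) and Hansen et al. (2013). Their Thm. 4.1 states a lower bound of $\Omega(|\mathcal S||\mathcal A|^m)$. Its proof exhibits a deterministic $N$-state chain that takes $N-1$ iterations, and then substitutes $N=|\mathcal S||\mathcal A|^m$. It does not show that the chain is an augmented MDP, and Sec. 3 shows that no deterministic example can fill this gap. We know of no earlier proof that the iteration count can be superpolynomial in $m$ at a fixed discount.

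Without delay, a linear dependence on the number of state-action pairs is necessary (Hansen, 2012). When the discount may approach one, PI can take exponentially many iterations in the number of states (Fearnley, 2010; Hollanders et al., 2012), by constructions that go back to Friedmann (2009). Zhong & Ye (2026) obtain this with deterministic transitions and two actions per state. In all these results the MDP grows, whereas in Sec. 5 it is fixed.

Walsh et al. (2009) proved that delayed planning is NP-hard when the MDP is part of the input, and that it is tractable for deterministic dynamics. Lee et al. (2026) express the deterministic case as an MDP homomorphism.

Our fixed MDP borrows from the theory of probabilistic automata. We use the conversion of signed weights into probabilities (Turakainen, 1969) and equality tests by squared differences (see Blondel & Canterini, 2003). We also use the idea that a finite-state verifier can check a stream of machine configurations (Condon & Lipton, 1989). Such a verifier relies on private coins, while a delayed MDP hides its coins for only $m$ steps.

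**Contributions.**

1. For deterministic MDPs, an iteration bound that does not depend on the delay.
2. A lower bound of $(|\mathcal S|-O(m|\mathcal A|))\,|\mathcal A|^m(|\mathcal A|-1)$ iterations for every discount factor. When $|\mathcal S|\gg m|\mathcal A|$, it proves the lower bound stated by Derman et al. (2021), strengthens it by a factor $|\mathcal A|-1$, and matches their upper bound.
3. One finite MDP on which PI is exponential in the delay for every discount factor, and doubly exponential for discount factors near one.
4. An unconditional exponential lower bound for every exact planning algorithm on that MDP.

## 2 Preliminaries: Policy Iteration on the Augmented MDP

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $\gamma\in(0,1)$, and let $m\ge1$. The *$m$-augmented MDP* has state space $\mathcal X_m=\mathcal S\times\mathcal A^m$. We write $x=(s,a_0,\dots,a_{m-1})$, listing the queue in order of execution. Selecting $a$ at $x$ yields reward $r(s,a_0)$ and leads to $(s',a_1,\dots,a_{m-1},a)$, where $s'\sim P(\cdot\mid s,a_0)$.

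A policy is a map $\pi:\mathcal X_m\to\mathcal A$, with values $v^\pi$ and $Q^\pi$. Optimal values are written $v^*$ and $Q^*$. As in Derman et al. (2021), $m$A-PI denotes PI on the augmented MDP. A *run* is a sequence of policies satisfying
$$\pi_{t+1}(x)\in\arg\max_a Q^{\pi_t}(x,a)\qquad\text{for all }x\in\mathcal X_m.$$
Its *length* is the least $t$ for which $\pi_t$ is optimal. Recall that a policy is optimal if and only if it is greedy for its own values. All our results hold however ties are broken.

Let $K_\gamma$ be the least integer $K$ with $\gamma^K<1-\gamma$. Note that $K_\gamma=1$ for $\gamma<1/2$. The known upper bound says that every run has length at most
$$|\mathcal S||\mathcal A|^m(|\mathcal A|-1)\,K_\gamma. \tag{1}$$

It is convenient to credit each reward at the time its action is selected. Let $\phi(x)$ be the expected discounted reward of the $m$ actions queued in $x$. Let $\rho(x,a)=\mathbb E[r(s_m,a)]$, where $s_m$ is the state reached by executing that queue. Conditioning each later reward on the history $m$ steps before it gives
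$$Q^\pi(x,a)=\phi(x)+\gamma^m\tilde Q^\pi(x,a), \tag{2}$$
where $\tilde Q^\pi$ is the action value for the reward $\rho$. Replacing the reward by $\rho$ therefore leaves all runs unchanged.

## 3 Deterministic MDPs: No Dependence on the Delay

With deterministic dynamics, the optimal action depends only on the state that the queue leads to. An arbitrary initial policy need not respect this structure, so a run on $\mathcal X_m$ need not project to a run on $\mathcal S$. It nevertheless obeys the non-delayed bound.

**Proposition 3.1.** *If $P$ is deterministic, then for every $m$, every run of $m$A-PI has length at most $|\mathcal S|(|\mathcal A|-1)K_\gamma$.*

The proof is in Appx. A. It observes that Scherrer's argument counts distinct optimality gaps rather than state-action pairs.

**Remark 3.1.** An augmented MDP is deterministic exactly when the original one is. Fix $|\mathcal S|$, $|\mathcal A|\ge 2$ and $\gamma$. By Prop. 3.1, the chain of Derman et al. (2021) with $|\mathcal S||\mathcal A|^m$ states is not the augmentation of any such MDP once $m$ is large. A lower bound that grows with $m$ must use stochastic transitions.

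## 4 Fixed Discount: A Matching Lower Bound

Stochastic transitions make almost all of (1) attainable.

**Theorem 4.1 (Tightness).** *Let $\gamma\in(0,1)$, $m\ge1$, $k\ge2$ and $n\ge1$. There is an MDP with $k$ actions, $n+2mk+m+1$ states and rewards in $[-1,0]$ on which every run of $m$A-PI from a certain constant policy has length greater than $nk^m(k-1)$.*

For fixed $\gamma$ and $|\mathcal S|\ge 6m|\mathcal A|$, the worst-case length is thus $\Theta(|\mathcal S||\mathcal A|^{m+1})$. For $\gamma<1/2$ it lies between
$$\big(|\mathcal S|-2m|\mathcal A|-m-1\big)\,|\mathcal A|^m(|\mathcal A|-1)\qquad\text{and}\qquad|\mathcal S|\,|\mathcal A|^m(|\mathcal A|-1),$$
so even the leading constant in (1) is correct.

The construction, given in Appx. B, takes control of the queue away from the agent. In $m$ out of every $m+1$ steps, the environment displays a random action and penalizes the agent for not selecting it. In the remaining step the agent decides freely, but holds a uniformly random queue. Executing the queue multiplies $m$ action-dependent probabilities, which puts the cost of each free decision on its own scale. PI then removes exactly one scale per iteration.

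## 5 A Single MDP: Doubly Exponential Runs

The MDPs of Thm. 4.1 grow with $m$, and their probabilities have exponentially many bits. This leaves two possible improvements. PI might be fast in $m$ for each fixed system, or it might obey a singly exponential bound free of $K_\gamma$. The next result excludes both.

**Theorem 5.1 (One MDP for All Delays).** *There are a finite model $\mathcal M^\star=(\mathcal S,\mathcal A,P,r)$ with rational data, an action $\bot\in\mathcal A$ and a constant $c>0$ with the following property. For all sufficiently large $m$, every run of $m$A-PI from the constant policy $\bot$ has length at least*

*(a) $2^{cm}$, for every $\gamma\in(0,1)$;*

*(b) $2^{2^{cm}}$, for every $\gamma\in[1-2^{-2^m},1)$.*

By (1), both growth rates in $m$ are of the right kind for their discounts: at a fixed discount the length is $2^{O(m)}$, and (b) requires $1-\gamma$ to be doubly exponentially small. There are also only $2^{2^{O(m)}}$ policies, so (b) is optimal up to the value of $c$. The proof, in Appx. C, has three parts.

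**A clock.** A fixed MDP cannot count to $m$, but it can make the agent do so. It tosses a coin and rewards the agent for naming the outcome. An early answer is a guess, and a late answer postpones all later rewards. The best response is to answer exactly every $m+1$ steps.

**A tape.** Between answers, the agent writes configurations of a Turing machine, and a probabilistic automaton checks consecutive ones. The clock ends each check just before the agent could exploit the automaton's randomness. Deviations are unprofitable at every discount, so PI on the augmented MDP acts as PI on the machine's choices.

**A counter.** A machine with $\Theta(m)$ cells can sample the transitions of an MDP with $2^{\Theta(m)}$ states. We use an MDP on which PI takes exponentially many iterations.

The same simulation shows that the exponential cost of delay is not specific to PI or to augmentation.

**Corollary 5.1.** *Fix $\gamma\in(0,1)$. Given $m$ and $x\in\mathcal X_m$, computing an optimal action at $x$ in $\mathcal M^\star$ is EXPTIME-hard. Moreover, for some $c'>0$, no deterministic algorithm does so in time $O(2^{c'm})$.*

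## 6 Discussion

In the worst case, the structure of augmented MDPs does not help PI. At a fixed discount the generic bound is attained, and with the discount free one system produces doubly exponential runs. Both effects need stochastic transitions to make the iteration count at a fixed discount grow with the delay.

Our results concern exact optimality. At a fixed discount, contraction gives an $\varepsilon$-optimal policy after $O(\log(1/\varepsilon))$ iterations for any delay. Thm. 4.1 is tight only when $|\mathcal S|$ is at least of order $m|\mathcal A|$, and we have not optimized $c$ or the size of $\mathcal M^\star$. The exact growth rate for a constant number of states remains open.

# Appendix

## A Deterministic MDPs: Proof of Proposition 3.1

Let $\mathrm{gap}(x,a)=v^*(x)-Q^*(x,a)\ge0$ and $G_t=\max_x\mathrm{gap}(x,\pi_t(x))$. The difference $v^*-v^{\pi_t}$ is the expected discounted sum of gaps under $\pi_t$, so
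$$G_t\le\|v^*-v^{\pi_t}\|_\infty\le G_t/(1-\gamma).$$
PI satisfies $\|v^*-v^{\pi_{t+1}}\|_\infty\le\gamma\|v^*-v^{\pi_t}\|_\infty$ (Scherrer, 2016, Lemma 2). Hence $G_{t+K_\gamma}<G_t$ whenever $G_t>0$. The length of a run is therefore at most $K_\gamma$ times the number of distinct positive gaps. In particular, this recovers (1).

Now let $P$ be deterministic, and let $\hat s(x)$ be the state reached by executing the queue of $x$. Then $\rho(x,a)=r(\hat s(x),a)$, and selecting $a$ moves $\hat s(x)$ to its successor under $a$. Uniqueness of the solution to the Bellman equation gives $\tilde Q^*(x,a)=Q_0^*(\hat s(x),a)$, where $Q_0^*$ is the optimal action value without delay.

By (2), every gap equals $\gamma^m$ times a gap of the non-delayed MDP. At most $|\mathcal S|(|\mathcal A|-1)$ of those are positive. ∎

## B Fixed Discount: A Matching Lower Bound

### B.1 The MDP

Let $\mathcal A=\{0,\dots,k-1\}$, and set
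$$N=nk^m,\qquad J=N(k-1),\qquad\theta=\gamma^{m+1}2^{-m},\qquad\beta=\frac{\gamma\theta}{16kN}.$$
There are *decision* states $d_u$, *prompt* states $e_{i,\sigma}$, *audit* states $f_{i,\sigma}$, *toll* states $g_i$, and an absorbing sink. Here $0\le u<n$, $1\le i\le m$ and $\sigma\in\mathcal A$. The table gives the transitions when action $a$ is executed. All remaining probability goes to the sink.

| From | To | Probability |
|---|---|---|
| $d_u$ | each $e_{1,\sigma}$ | $1/(2k)$ |
| $d_u$ | $g_1$ | $\frac12\beta^{(k-1)(uk^m+a)}$ |
| $e_{i,\sigma}$ | $f_{1,\sigma}$ | $1/2$ |
| $e_{i,\sigma}$, $i<m$ | each $e_{i+1,\sigma'}$ | $1/(2k)$ |
| $e_{m,\sigma}$ | each $d_u$ | $a/(2kn)$ |
| $f_{i,\sigma}$, $i<m$ | $f_{i+1,\sigma}$ | $1$ |
| $g_i$, $i<m$ | $g_{i+1}$ | $\beta^{(k-1)k^ia}$ |

The only nonzero rewards are
$$r(f_{m,\sigma},a)=-\mathbf 1[a\ne\sigma],\qquad r(g_m,a)=-2\beta^{a+1}\,\mathbf 1[a<k-1].$$

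### B.2 Proof of Theorem 4.1

By (2) we may work with the cost $-\rho$. We classify augmented states by their first coordinate. The augmented decision state $(d_u,a_0,\dots,a_{m-1})$ gets the index
$$\iota=uk^m+\sum_{i=0}^{m-1}a_ik^i\in\{0,\dots,N-1\}.$$
Following the table for $m$ steps gives the cost of selecting an action $b$:

- At decision state $\iota$ it is $c(\iota,b)=\beta^{(k-1)\iota+b+1}$ for $b<k-1$, and $c(\iota,k-1)=0$.
- At a prompt state displaying $\sigma$ it is $\frac12\mathbf 1[b\ne\sigma]$.
- At all other states it is zero, and so are all later costs.

Each of $\beta,\beta^2,\dots,\beta^J$ occurs exactly once among the $c(\iota,b)$.

For $1\le j\le J+1$, say that a policy has *type $j$* if it selects the displayed action at every prompt state, and the least $b$ with $c(\iota,b)\le\beta^j$ at every decision state $\iota$. Let $\pi_0\equiv0$. We show that $\pi_j$ has type $j$.

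If $b$ is selected at a decision state, the next decision state is reached $m+1$ steps later with probability $2^{-m}b/(2k)$, and otherwise never. Its queue consists of the actions selected at the $m$ prompts in between.

*First iteration.* Under $\pi_0$, the action selected at a prompt affects later costs only through $c(\iota,0)\le\beta$ at the next decision state. Since $\beta<1/2$, the displayed action is the unique greedy one.

The cost-to-go of $\pi_0$ at a decision state is at least $\frac\gamma2\cdot\frac12(1-\frac1k)\ge\gamma/8$, counting only the first prompt. Selecting $b>0$ at a decision state therefore adds at least $\gamma\theta/(16k)>\beta$ to later costs, and saves at most $\beta$. So $\pi_1$ has type $1$.

*Later iterations.* Suppose $\pi_j$ has type $j\le J$. Its cost-to-go is at most $2\beta^j<1/2$ everywhere, so the displayed action remains the unique greedy one at prompts.

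Under $\pi_j$, the index of the next decision state is uniform. Let $C$ be the average cost-to-go over the $N$ decision states. One of them incurs cost $\beta^j$, so $\beta^j/N\le C\le2\beta^j$. Hence
$$-\tilde Q^{\pi_j}(\iota,b)=c(\iota,b)+b\delta,\qquad \delta=\frac{\theta C}{2k},\qquad \beta^{j+1}<\delta\le\frac{\beta^j}{4}.$$
Raising $b$ by one adds $\delta$ and saves between $c(\iota,b)/2$ and $c(\iota,b)$. This is strictly beneficial when $c(\iota,b)\ge\beta^j$, and strictly harmful when $c(\iota,b)\le\beta^{j+1}$. The unique greedy action is thus the least $b$ with $c(\iota,b)\le\beta^{j+1}$.

So $\pi_{j+1}$ has type $j+1$, and $\pi_j$ is not greedy for its own values. None of $\pi_0,\dots,\pi_J$ is optimal. ∎

## C A Single MDP: Doubly Exponential Runs

### C.1 The MDP of a Machine

A *machine* is a one-tape Turing machine in which each step may depend on an *option* $b\in\{0,1,2\}$ and on a fair coin $u\in\{0,1\}$. The coin is tossed after the option is selected. One control state is called *pay*. It is followed by a halting state in which the machine idles forever, so a computation pays at most once.

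Configurations are words over an alphabet of *digits* $\Gamma=\{0,\dots,g-1\}$, with $g\ge3$. The control state is merged into the scanned cell, $0$ is the blank, and trailing blanks are immaterial. When a digit is used as an option, every $b\ge2$ stands for option $2$.

A step is a length-preserving map $T_{b,u}$ on $\Gamma^*$. Its $i$-th output letter is a fixed function of input letters $i-1,i,i+1$, with blanks outside the word. Let $\mathrm{pay}(w)\in\{0,1\}$ indicate that $w$ contains the control state *pay*, and let $\langle w\rangle=\sum_{i\ge1}w_i(2g)^{-i}$.

Let $\Sigma=\Gamma\cup\{\#^p_u:p,u\in\{0,1\}\}$. A word $y\in\Sigma^*$ is *well formed* if $y=b\,w\,\#^p_u\,b'\,w'$ with $b,b'\in\Gamma$ and $w,w'\in\Gamma^*$. For such a word define
$$\Delta(y)=(2g)^{|y|}\big(\langle T_{b,u}(w)\rangle-\langle w'\rangle\big),$$
$$f(y)=2\Delta(y)^2+\mathrm{pay}(w),\qquad f'(y)=\Delta(y)^2+b'.$$
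For all other words let $f=2$ and $f'=0$. The number $\Delta(y)$ is an integer. It vanishes exactly when $w'$ equals $T_{b,u}(w)$ up to trailing blanks.

**Lemma C.1.** *There are a finite probabilistic automaton over $\Sigma$ with state set $Z$ and initial state $q_0$, functions $h,h':Z\to[-\frac1{10},\frac1{10}]$, and constants $\alpha,\lambda\in(0,\frac1{10}]$, all rational, such that the state $q$ reached after reading $y$ satisfies*
$$\mathbb E\,h(q)=-\alpha\lambda^{|y|}f(y),\qquad\mathbb E\,h'(q)=-\alpha\lambda^{|y|}f'(y).$$
*Each step leads with probability at least $1/2$ to an absorbing dead state, where $h=h'=0$.*

*Proof.* Scan $y$ with a finite control and finitely many rational registers. The control records the format seen so far, the last two letters, and $b$, $u$, $b'$ and $\mathrm{pay}(w)$. The registers hold the constant $1$, the current place value, and the partial sums of $\langle T_{b,0}(w)\rangle$, $\langle T_{b,1}(w)\rangle$ and $\langle w'\rangle$. In addition, multiply all these registers by $2g$ at each letter, and keep one more register equal to $1$.

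Each letter then applies to the register vector $\xi$ a linear map determined by that letter and the control state $c$. Given $c$, both $f$ and $f'$ are quadratic forms in $\xi$. The vector $e_c\otimes\xi\otimes\xi$ evolves by linear maps that depend on the letter alone. After a change of basis, there are therefore rational matrices $M_a$ and vectors $\omega,\omega'$ with
$$f(y)=e_1^\top M_{y_1}\cdots M_{y_{|y|}}\,\omega,\qquad f'(y)=e_1^\top M_{y_1}\cdots M_{y_{|y|}}\,\omega'.$$

Let $Z$ consist of the dead state and the pairs $(i,\varsigma)$, where $i$ is a coordinate and $\varsigma=\pm1$. Put $q_0=(1,+1)$. On letter $a$, move from $(i,\varsigma)$ to $(j,\varsigma\,\mathrm{sign}\,M_a(i,j))$ with probability $\lambda|M_a(i,j)|$, and otherwise die. Set $h(i,\varsigma)=-\alpha\varsigma\omega_i$ and $h'(i,\varsigma)=-\alpha\varsigma\omega'_i$. Summing over paths gives the two identities. The remaining claims hold for small enough $\alpha$ and $\lambda$. ∎

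The MDP has actions $\mathcal A=\Sigma\cup\{\bot\}$ and states $\mathcal S=(\{0,1\}\times Z)^2\cup\{\dagger\}$. A state other than $\dagger$ describes two *verifiers* $p=0,1$. Verifier $p$ holds a coin $u^p$ and an automaton state $q^p$, and the two use independent randomness.

- Action $\#^p_u$ *closes* verifier $p$. The reward is $h(q^p)+1$ if $u=u^p$, and $h(q^p)-3$ otherwise. The verifier restarts at $q_0$ with a fresh fair coin.
- Any action in $\Sigma$ that does not close verifier $p$ is fed to its automaton and leaves its coin unchanged. Digits have reward $0$.
- Action $\bot$ has reward $-1+h'(q^0)+h'(q^1)$ and leads to $\dagger$. That state is absorbing, with reward $-1$.

None of this depends on $m$ or $\gamma$.

### C.2 Policy Iteration Follows the Machine

Let $m\ge5$, and put
$$\ell_0=\lfloor(m-3)/2\rfloor,\qquad\ell_1=\lceil(m-3)/2\rceil,\qquad\eta=\alpha\lambda^m.$$
Fix a set $\mathcal C$ of configurations that is closed under steps and uses only the first $\ell_0$ cells. A *block of type $p$ carrying $w$* is a word $b\,w\,\#^p_u$, where $b\in\Gamma$ and $w\in\mathcal C$ is padded to length $\ell_p$. Two blocks of opposite types have total length $m+1$.

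An augmented state is *honest* if its first coordinate is not $\dagger$ and its queue has the form
$$z^-\;\;b\,w\,\#^p_u\;\;z, \tag{3}$$
subject to the following conditions:

- $b\,w\,\#^p_u$ is a block;
- $z^-$ is a proper suffix of a block of type $1-p$;
- $z$ is a proper prefix of a block of type $1-p$ carrying $w^+=T_{b,u}(w)$;
- if $z^-$ is empty, then $q^{1-p}=q_0$.

By counting letters, $z^-$ is empty exactly when $z$ lacks only its closing action. The *honest actions* are defined as follows.

- If $z$ is empty, all digits are honest. We then call the state a *choice state for $w^+$*.
- If $z^-$ is empty, the honest action closes verifier $1-p$ and names its current coin.
- Otherwise, the honest action is the next letter of the padded word $w^+$.

Honest actions lead to honest states. In particular, when $z^-$ becomes empty its closing action has just been executed, so $q^{1-p}=q_0$. Every configuration with a predecessor in $\mathcal C$ has a choice state. A policy is *honest* if it selects honest actions at all honest states.

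A *session* of a verifier lasts from a restart to the next action that closes it. Start at time $0$ from an honest state (3). Verifier $1-p$ starts a session at time $t_0=|z^-|$, which we call the *first session*. Verifier $p$ starts one at time $t_1=t_0+\ell_p+2\le m$. We consider only these two sessions and later ones. None of them closes before time $m$. Unless $\bot$ is used, they account for all rewards from time $m$ on.

A session is *regular* if it reads a word $y$ of exactly $m$ letters and is then closed with the correct coin. Its *charge* is $\chi=f(y)$ if it is regular, and $\chi=2$ otherwise.

**Lemma C.2 (Clock).** *For each honest state $x$ there is a number $\Phi(x)$ with the following property. Every deterministic, possibly history-dependent play from $x$ that avoids $\bot$ has expected return at most*
$$\Phi(x)-\eta\,\mathbb E\sum_{\text{sessions}}\gamma^{T+m}\chi,$$
*where $T$ denotes the start time of a session. Equality holds if all sessions are almost surely regular.*

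*Proof.* Let $W=\gamma^m/(1-\gamma^{m+1})$. Then
$$W=\gamma^m(1+\gamma W),\qquad(1-\gamma)(1+\gamma W)=\frac{1-\gamma}{1-\gamma^{m+1}}\ge\frac1{m+1}.$$
Consider a session that reads $\tau\le\infty$ letters and then closes with reward $R$. Define
$$\Lambda=W-\gamma^\tau(R+\gamma W),$$
with $\Lambda=W$ if $\tau=\infty$. The next session of the same verifier starts at time $T+\tau+1$. By telescoping, the expected return equals $\Phi(x)-\mathbb E\sum\gamma^T\Lambda$, where $\Phi(x)=\phi(x)+(\gamma^{t_0}+\gamma^{t_1})W$. The sum converges absolutely.

Let $\mathcal F_t$ be the history of states up to time $t$. It determines all actions executed up to time $t+m$. We compare $\Lambda$ with $\eta\gamma^m\chi$ in three cases.

*Early, $\tau<m$.* Here $T\ge1$, since no session closes before time $m$. This event, the value of $\tau$ and the coin named are all determined by $\mathcal F_{T-1}$. Given $\mathcal F_{T-1}$, the session's coin is fair, so the conditional mean of $R$ is at most $-0.9$. The conditional mean of $\Lambda$ is thus at least $0.9\gamma^\tau\ge2\eta\gamma^m$.

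*On time, $\tau=m$.* This event, the word $y$ and the correctness of the coin are determined by $\mathcal F_T$. If the coin is correct, Lemma C.1 gives $\mathbb E[R\mid\mathcal F_T]=1-\eta f(y)$, and so $\mathbb E[\Lambda\mid\mathcal F_T]=\eta\gamma^mf(y)$. If it is wrong, then $\Lambda\ge3\gamma^m\ge 2\eta\gamma^m$.

*Late, $\tau>m$.* This event is also determined by $\mathcal F_T$. Let $I$ indicate that the automaton is not dead after $m$ letters. Then $R\le1+I/10$ and $\mathbb E[I\mid\mathcal F_T]\le2^{-m}$. Therefore
$$\mathbb E[\Lambda\mid\mathcal F_T]\ge\gamma^m\Big((1-\gamma)(1+\gamma W)-\frac{2^{-m}}{10}\Big)\ge\frac{0.9\,\gamma^m}{m+1}\ge2\eta\gamma^m.$$

Summing over the sessions proves both claims. ∎

**Lemma C.3 (Simulation).** *The following hold for every $\gamma\in(0,1)$.*

*(i) Every policy that is greedy for $\pi_0\equiv\bot$ is honest and selects digit $0$ at all choice states.*

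*(ii) If $\pi$ is honest and $a$ is not honest at the honest state $x$, then $Q^*(x,a)<v^\pi(x)$. Hence every policy greedy for an honest policy is honest, and so is every optimal policy.*

*(iii) Let $\pi$ be honest and let $x$ be a choice state for $w^+$. For each digit $b'$,*
$$Q^\pi(x,b')=\Psi(x)-\eta\,\mathbb E\big[\gamma^{\theta_x(\nu)}\big].$$
*Here $\nu$ is the number of steps until the machine pays, when it starts at $w^+$ with option $b'$ and then uses the options selected by $\pi$. The term $\gamma^{\theta_x(\nu)}$ is zero if it never pays. The number $\Psi(x)$ and the function $\theta_x$ do not depend on $\pi$ or $b'$. Moreover, $\theta_x$ is strictly increasing, with $\theta_x(\nu)\le(m+1)(\nu+2)$.*

*Proof.* (i) At the honest state (3), let $V(a)=\tilde Q^{\pi_0}(x,a)+\gamma/(1-\gamma)$. A closing action that is not honest names either a wrong coin or a coin not yet tossed. Since $|h|,|h'|\le0.1$, we obtain:

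- $V(a)\le-0.7$ if $a$ is $\bot$ or a closing action that is not honest;
- $|V(a)|\le0.2$ if $a$ is a digit;
- $V(a)\ge0.7$ if $a$ is an honest closing action.

It remains to compare digits when $z^-$ is nonempty. After a digit $a$, verifier $p$ has read $za$, on which $f'=0$. Verifier $1-p$ has read $y=b\,w\,\#^p_u\,z\,a$. Thus $V(a)=-\gamma\alpha\lambda^{|y|}f'(y)$.

If $z$ is empty, then $f'(y)$ is a constant plus $a$, so $a=0$ is the unique best digit. Otherwise, with $i=|z|$, the number $\Delta(y)$ is a fixed positive multiple of
$$w^+_i-a+\sum_{j\ge1}w^+_{i+j}(2g)^{-j}.$$
The last sum lies in $[0,1/2)$, so $a=w^+_i$ is the unique best digit.

(ii) Under an honest policy every session is regular and covers two consecutive blocks. Its charge is the value of $\mathrm{pay}$ on the configuration in its first block. A computation pays at most once, so Lemma C.2 gives
$$v^\pi(x)\ge\Phi(x)-\eta\gamma^{t_0+m}. \tag{4}$$
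Also $v^\pi(x)\ge\phi(x)>Q^*(x,\bot)$, because each such session has expected reward at least $1-\eta$. This settles the case $a=\bot$.

Now take $a\ne\bot$ and follow it by optimal play. That play avoids $\bot$, since selecting digits forever is strictly better than selecting $\bot$. We claim that the first session has charge at least $2$.

This holds by definition if the session is irregular. If it is regular, then $a$ is not its closing action, because $a$ would then be honest. So the session reads a word that begins with $b\,w\,\#^p_u\,z\,a$. Since $a$ is not honest, that word is either not well formed or has $\Delta\ne0$. In both cases $f\ge2$.

All charges are nonnegative, so Lemma C.2 gives $Q^*(x,a)\le\Phi(x)-2\eta\gamma^{t_0+m}$. Comparing with (4) proves the inequality. The consequences follow from $Q^\pi\le Q^*$ and $v^\pi\le v^*$.

(iii) Under honest play, successive blocks carry successive configurations. The coin named at the end of a block is fresh, and it is tossed after that block's option is selected. The blocks therefore follow the law of the machine.

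Apply the equality case of Lemma C.2. The charge of the first session depends only on $x$, and we absorb it into $\Psi(x)$. Let $\theta_x(\nu)$ be $m$ plus the time at which the block carrying the $\nu$-th successor of $w^+$ starts executing. The block carrying $w^+$ starts at time $m$, and blocks have length at most $m+1$. This gives the stated properties. ∎

A *strategy* is a map $\sigma:\mathcal C\to\{0,1,2\}$. An honest policy *follows* $\sigma$ if, at each choice state for $w$, its digit has the same effect on $w$ as $\sigma(w)$ for both coins. By part (i), $\pi_1$ follows the all-zero strategy. By parts (ii) and (iii), if $\pi_t$ follows $\sigma$, then $\pi_{t+1}$ is honest, and its options minimize $\mathbb E[\gamma^{\theta_x(\nu)}]$ with $\sigma$ used afterwards.

### C.3 A Counter with Three Actions

We need an exponential lower bound for PI with few actions per state, explicit margins, and transitions that can be sampled in logarithmic space. Exponential bounds with a bounded number of actions are due to Zhong & Ye (2026). We give a short separate construction in which these properties can be checked directly. Its mechanism is that of Friedmann (2009) and Fearnley (2010): a large gain is hidden behind a slow self-loop, and small alternating gains postpone it.

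Let $n$ be a power of two, and set $N=4n$, $\kappa=1/(128n)$ and $\epsilon=\kappa^{3n+2}$. The undiscounted MDP $G_n$ has states $y=(j,i)$ with $1\le j\le n$ and $1\le i\le4$. It also has two terminal outcomes, with payoffs $\pm1$.

Define the following affine functions of $v\in\mathbb R^N$:
$$B=\frac1{2N}\sum_yv_y,\qquad z_{j,i}=\kappa^{-j}(v_{j,i}-B),$$
$$E_1=1,\qquad E_{j+1}=z_{j,1}-z_{j,2}+z_{j,3}-z_{j,4},\qquad D_j=2E_j-1,$$
$$F_j=z_{j+1,4}\ \ (j<n),\qquad F_n=E_{n+1},\qquad\Theta=1+2\sum_{j=1}^{n+1}(-1)^jE_j,$$
$$H_{j,1}=E_j+E_j,\quad H_{j,2}=z_{j,1}+F_j,\quad H_{j,3}=z_{j,2}+E_j,\quad H_{j,4}=z_{j,3}+F_j,$$
$$L_{j,i}=3\Theta-2(-1)^{i+j+1}H_{j,i}.$$
State $y=(j,i)$ has actions $+$, $-$ and $\circ$. We specify them by their one-step values:
$$Q_\pm(y)=B\pm\epsilon L_y,\qquad Q_\circ(y)=(1-\epsilon)v_y+\epsilon(B+\kappa^jD_j).$$

To see that this defines an MDP, let $\|\cdot\|$ be the sum of the absolute values of the coefficients, including the constant term. We have $\|z_{j,i}\|\le\frac32\kappa^{-j}$, $\|E_{j+1}\|\le6\kappa^{-j}$, $\|\Theta\|\le13\kappa^{-n}$ and $\|H_y\|\le12\kappa^{-n}$. Hence
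$$\|\kappa^jD_j\|\le13\kappa,\qquad\|\epsilon L_y\|\le\kappa^{2n+1}. \tag{5}$$
Every $v_y$ has coefficient $16\kappa$ in $B$. So each one-step value has the form $q_0+\sum_{y'}q_{y'}v_{y'}$, with all $q_{y'}>0$ and $|q_0|+\sum_{y'} q_{y'}\le1-\epsilon/4$.

The action moves to $y'$ with probability $q_{y'}$. It terminates with payoff $\pm1$ with probability $(1-\sum_{y'} q_{y'}\pm q_0)/2$. Thus each step terminates with probability at least $\epsilon/4$, and all values lie in $[-1,1]$.

**Lemma C.4 (Counter).** *From the policy that selects $+$ everywhere, PI on $G_n$ changes the policy in each of its first $4(2^n-1)$ iterations. In each of them, at every state, the greedy action beats the other two by at least $\epsilon^2$.*

*Proof.* *Step 1: the intended sequence.* A *stage* consists of a depth $d\in\{1,\dots,n+1\}$ and counts $c_1,\dots,c_n\in\{0,\dots,4\}$ such that
$$c_j\text{ is odd for }j<d,\qquad c_d\text{ is even},\qquad c_{d+1}\in\{0,4\},\qquad c_j=0\text{ for }j>d+1.$$
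Conditions and updates on indices above $n$ are void. State $(j,i)$ is *fired* if $i\le c_j$. The policy of the stage selects $\circ$ at fired states and the sign $-(-1)^d$ elsewhere.

The initial stage has $d=1$ and all counts zero. A stage is *final* if $d=1$ and $c_1=4$. The successor of any other stage is obtained by setting $c_{d+1}=0$ and then doing the following:

- if $d\le n$ and $c_d\in\{0,2\}$, increment $c_d$ and then increment $d$;
- otherwise, increment $c_{d-1}$ and then decrement $d$.

The result is again a stage. We call the state that becomes fired *due*. Let $T_j$ be the number of steps from entering depth $j$ with $c_j=0$ until $c_j=4$. Then $T_j=2T_{j+1}+4$ with $T_{n+1}=0$, so a final stage is reached after $4(2^n-1)$ steps. It suffices to show that PI maps the policy of each non-final stage to that of its successor.

*Step 2: ideal values.* For a non-final stage, put
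$$\bar E_j=\mathbf 1[j\le d],\qquad\bar D_j=2\bar E_j-1,\qquad\bar z_{j,i}=\mathbf 1[i\le c_j]\,\bar D_j.$$
These satisfy the equation defining $E_{j+1}$. Define $\bar F,\bar\Theta,\bar H,\bar L$ from them by the formulas above. Then $\bar\Theta=(-1)^d$ and $\bar F_j\in\{-1,0,1\}$. Moreover, $\bar F_j=1$ exactly when $d=j+1$ and either $j=n$ or $c_{j+1}=4$.

If $j>d$, then $\bar E_j=\bar F_j=0$, so $|\bar H_{j,i}|\le1$.

Now let $(j,i)$ be unfired with $j\le d$. The first summand of $\bar H_{j,i}$ is $\mathbf 1[c_j=i-1]$, and the second lies in $\{-1,0,1\}$. For odd $i$, both equal $1$ exactly when $c_j=i-1$, which forces $d=j$. For even $i$, both equal $1$ exactly when $c_j=i-1$ and $\bar F_j=1$, which forces $d=j+1$. So $\bar H_{j,i}=2$ if $(j,i)$ is due, and $|\bar H_{j,i}|\le1$ otherwise. At the due state, $(-1)^{i+j+1}=(-1)^d$.

We conclude:

- At the due state, $j\le d$ and $\bar L_y=-(-1)^d$.
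- At every other state that is unfired or has $j>d$, $\bar L_y$ has sign $(-1)^d$ and $|\bar L_y|\ge1$.

*Step 3: true values.* Evaluate all functions at the value $v$ of the stage's policy. At a fired state, $v_y=Q_\circ(y)$ gives $z_{j,i}=D_j$. At an unfired state, (5) gives $|z_{j,i}|\le\kappa^{n+1}$. Since $D_1=\bar D_1$, induction on $j$ yields
$$|z_{j,i}-\bar z_{j,i}|\le8^{j-1}\kappa^{n+1}.$$
All of $z,E,D,F$ are thus within $8^n\kappa^{n+1}\le8\kappa^2$ of their ideal values. Consequently $|L_y-\bar L_y|\le(6n+4)\cdot8\kappa^2<1/2$.

*Step 4: greedy actions.* Subtract $B$ from all three one-step values. Note that $\epsilon|L_y|\le\kappa^j/4$ and $1/2\le|D_j|\le3/2$. There are four cases.

- *Fired, $j\le d$.* Action $\circ$ has value $\kappa^jD_j\ge\kappa^j/2$, so it is kept.
- *Fired, $j>d$.* Action $\circ$ has value at most $-\kappa^j/2$. The sign $(-1)^d$ has value $\epsilon|L_y|\ge\epsilon/2$ and is selected.
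- *Unfired, not due.* The current action has value $-\epsilon|L_y|$, and $\circ$ has value at most $\epsilon\kappa^j|D_j|\le\epsilon/4$. The sign $(-1)^d$ has value at least $\epsilon/2$ and is selected.
- *Due.* The current action has value $\epsilon|L_y|$. Action $\circ$ exceeds it by $\epsilon(\kappa^jD_j-\epsilon|L_y|)\ge\epsilon\kappa^j/4$ and is selected.

All margins are at least $\epsilon^2$. The depth of the successor stage has the opposite parity, so the greedy policy is exactly the policy of that stage. ∎

### C.4 Proof of Theorem 5.1

Let $\mathcal M^\star$ be the MDP of Appx. C.1 for a single machine that contains the two programs below and the program of Appx. C.5. The start configuration selects the program, and $\mathcal C$ is the set of configurations reachable from it. Options are ignored except where stated. They are ignored in the start configuration, so every configuration in which they matter has a choice state.

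Both programs below have a parameter $n$, written in the start configuration, and use $O(\log n)$ cells. For large $m$, let $n$ be the largest power of two such that $n\le2^{m/2}$ and both programs fit in $\ell_0$ cells. Then $n\ge2^{cm}$ for an absolute constant $c>0$. The parameter $n$ only selects the augmented states that we inspect. It affects neither $\mathcal M^\star$ nor the run.

**Part (a).** This program is a version of the chain of Derman et al. (2021). The tape holds an integer $i$, initially $n$. For each $i\ge1$ there is one configuration in which the option matters.

- Options $1$ and $2$ (*go*) decrement $i$ and reach the corresponding configuration for $i-1$ after some number $t_i$ of steps. If $i=1$, the machine instead halts without paying.
- Option $0$ (*stop*) raises a flag. The machine then counts down to zero, ignoring options and taking one extra idle step per decrement, and pays.

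So stopping at $i$ pays after $\nu_i$ steps, where $\nu_i=t_i+\nu_{i-1}+1$ for $i\ge2$.

Let $\sigma_t$ be the strategy that goes at $i\le t$ and stops at $i>t$. Suppose $\sigma_t$ is used after the first option. At $i\le t+1$, going never pays, so it is strictly better than stopping. At $i>t+1$, going pays after $t_i+\nu_{i-1}<\nu_i$ steps, so it is strictly worse.

By Lemma C.3 and induction, $\pi_{t+1}$ follows $\sigma_t$ for $0\le t\le n$. For $t<n$, this policy is not greedy at the choice states for $i=t+1$. The run therefore has length greater than $n\ge2^{cm}$.

**Part (b).** This program simulates $G_n$. When the tape holds a state $y$, options $0,1,2$ select the actions $+,-,\circ$. The machine then samples the outcome. It pays on terminal payoff $-1$, halts on terminal payoff $+1$, and otherwise continues from the new state.

We check that exact sampling needs only $O(\log n)$ cells. Expanding the definitions writes each transition probability as a sum of $n^{O(1)}$ terms $\pm2^{-e}$ with $e=O(n\log n)$. The definitions are nested to constant depth, so these terms can be listed in space $O(\log n)$. Any binary digit of their sum can then be found by column addition, with a signed carry of $O(\log n)$ bits.

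A *trial* picks one of $2N$ slots uniformly, of which $N+2$ are labeled by the possible outcomes. It then picks a digit position $e\ge1$ with probability $2^{-e}$ by counting coin tosses, and fails if the count passes the last possible digit. It accepts if the slot is labeled and that digit of the outcome's probability is $1$.

A trial accepts an outcome of probability $q$ with probability $q/(2N)$, so repeating trials samples exactly. Each trial takes $n^{O(1)}$ steps and ends the computation with probability at least $\epsilon/(8N)$. Under any strategy, the expected running time is therefore at most $n^{O(1)}/\epsilon$. Every state of $G_n$ is reachable.

View a policy $\sigma$ of $G_n$ as a strategy. Starting from $y$ with option $b$, we have
$$\Pr[\nu<\infty]=\frac{1-Q^\sigma(y,b)}2.$$
Since $1-\gamma^t\le(1-\gamma)t$, Lemma C.3(iii) gives
$$0\le\Pr[\nu<\infty]-\mathbb E\big[\gamma^{\theta_x(\nu)}\big]\le(1-\gamma)(m+1)\,n^{O(1)}/\epsilon.$$
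Here $1/\epsilon=2^{O(n\log n)}$, $n\le2^{m/2}$ and $1-\gamma\le2^{-2^m}$. For large $m$, the right-hand side is thus smaller than $\epsilon^2/2$. So an action that is greedy in $G_n$ with margin $\epsilon^2$ is the unique best option at every choice state for $y$.

Let $\sigma_0,\sigma_1,\dots$ be the run of Lemma C.4, whose first policy is the all-zero strategy. By Lemma C.3 and induction, $\pi_{t+1}$ follows $\sigma_t$ for $t\le4(2^n-1)$, and it is not optimal for $t<4(2^n-1)$. The run therefore has length at least $2^n\ge2^{2^{cm}}$. ∎

### C.5 Proof of Corollary 5.1

Choose a language $\mathcal L\in\mathrm{DTIME}(2^{O(n)})$ that is EXPTIME-hard and lies outside $\mathrm{DTIME}(2^n)$. A tagged union of a padded EXPTIME-complete language and a language from the time hierarchy theorem will do.

Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ (Chandra et al., 1981). So $\mathcal L$ and its complement both have alternating linear-space machines, which we may take to branch in two and to halt on every branch.

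On an input $I$, our third program first takes one idle step. Option $0$ then launches the machine for $\mathcal L$, and the other options launch the machine for its complement. Options resolve existential branches, coins resolve universal ones, and rejection pays.

For some $m=O(|I|)$, a choice state $x$ for the launching configuration can be written down in polynomial time. If the launched machine accepts $I$, some strategy never pays. If it rejects, every way of selecting options pays with positive probability. Exactly one of the two machines accepts.

By Lemma C.3(ii) and (iii), every optimal action at $x$ is therefore a digit that launches the accepting machine. That digit is $0$ exactly when $I\in\mathcal L$, which proves EXPTIME-hardness. An algorithm with running time $O(2^{c'm})$, for small enough $c'>0$, would place $\mathcal L$ in $\mathrm{DTIME}(2^n)$, a contradiction. ∎
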